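\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Generative Adversarial Networks beyond the breakdown point:\\ the sharp minimax bias of a list of generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust Generative Adversarial Network (GAN) resists contamination by settling on one component of the data. When the outliers may be the majority, no single generator can be trusted and a list of generators has to be reported. We determine the smallest bias that a list of length $L$ can guarantee in the $d$-variate normal location model when only a fraction $w$ of the data is genuine. As $L\to\infty$ with $d/\log L\to\infty$, it is asymptotic to
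$\sqrt{2\log L}-\sqrt{2\log(wL)}$, uniformly over $(1+\delta)/L\le w<1$. We also find the exact curve when $d$ is proportional to $\log L$. For lists of essentially minimal length it reduces to $\sqrt{d(1-w^{2/d})}$. Earlier results on list-decodable estimation gave orders of magnitude only. Repeated minimization of the Hellinger loss comes within a factor two of the high-dimensional optimum for the shortest lists. A modified adversarial loss attains the whole curve, without knowledge of $w$ and from a sample of size linear in $d$. The proof also yields the asymptotically optimal constant in Sudakov's inequality for covering numbers.

\smallskip

\noindent\textbf{Keywords}: Generative Adversarial Networks, Hellinger distance, List decoding, Maximum bias, Outliers, Sudakov minoration.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A generative model is meant to reproduce the mechanism behind a sample, and in practice part of the sample comes from some other mechanism. Generative Adversarial Networks \citep{Goodfellow} fit such a model by letting a discriminator search for differences between real and simulated observations. Their statistical properties depend on the loss and on the class of discriminators \citep{Nowozin,Biau}. With suitable choices they attain the minimax rate under Huber's contamination model \citep{Gao}.

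Following the tradition of minimum Hellinger distance estimation \citep{Beran}, \citet{SVA} proposed Hellinger-type adversarial losses. They derived influence functions under $p_\varepsilon=(1-\varepsilon)q_{\theta_0}+\varepsilon h$ and compared several losses on a contaminated normal model. Behind their study is the question of how small the error of a trained generator can be made at a given $\varepsilon$, and by which loss. Their experiment also shows what robustness means for a GAN. The contaminating law is itself normal, so the data consist of two valid generators, and training succeeds when it collapses onto the heavier one. Only the weight distinguishes the two. This suggests keeping all the modes onto which training can collapse, which makes sense for every $\varepsilon<1$.

For a single estimate and $\varepsilon<1/2$, minimax rates and efficient algorithms are available \citep{CGR,DKKLMS,PengNeykov}. Reporting a list is known as list-decodable learning \citep{BBV,CSV}. Write $w=1-\varepsilon$, and let the genuine observations be $N(\theta,I_d)$. \citet{DKS} proved that a list of length $O(1/w)$ can reach error $O(\sqrt{\log(1/w)})$, and that this order is optimal among lists of length polynomial in $1/w$. \citet{CCKL} showed that a small error $r$ can be reached with a list of length $\exp\{O(\log^2(1/w)/r^2)\}$. In terms of list length, these results leave the exponent undetermined. They do not say how much is gained by a list of length $w^{-2}$ over one of length $2/w$. Nor do they locate the accuracy at which a list of length about $1/w$ stops being sufficient.

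We determine this trade-off. Let $b_d(w,L)$ be the minimax bias of a list of length $L$. We prove that $b_d(w,L)$ is asymptotic to an explicit function as $L\to\infty$, uniformly over $(1+\delta)/L\le w<1$ and $\log L\le\kappa d$, for any fixed $\delta,\kappa>0$. Two special cases are
\begin{align}
b_d(w,L)&\sim\sqrt{2\log L}-\sqrt{2\log(wL)} &&\text{if } d/\log L\to\infty, \label{eq:free}\\
b_d(w,L)&\sim\sqrt{d\,(1-w^{2/d})} &&\text{if } \log(wL)=o(\log L). \label{eq:short}
\end{align}
In high dimension there is therefore a transition at the radius $\sqrt{2\log(1/w)}$. Slightly above it, $(1+\delta)/w$ generators suffice. At $c$ times this radius, with $c<1$, the required number is $w^{-(c+1/c)^2/4+o(1)}$. We then construct an adversarial estimator that attains the bound from a finite sample, simultaneously for all normal components of the data with weight between $(1+\delta)/L$ and $1-1/L$.

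The main step is a sharp inequality between the covering numbers of a set $K$ and the integral $\int\sup_{\theta\in K}q_\theta$ of \citet{Shtarkov}. \citet{Mourtada} characterized the logarithm of this integral up to constant factors. Covering $K$ by a maximal separated subset already loses a factor $\sqrt2$ for a regular simplex. We instead take as centres the posterior means along a Gaussian channel, that is, the process of stochastic localization \citep{Eldan,EM}. We combine the formula of \citet{Duncan} with a change of drift in the manner of \citet{Lehec}. The lower bound uses a random code and the H\"older argument of \citet{Arimoto}.

Section~\ref{sec:loss} defines the problem, examines the Hellinger loss and introduces the estimator. Section~\ref{sec:asym} determines the minimax bias. Section~\ref{sec:sample} shows that the estimator attains it, and Section~\ref{sec:conclusion} discusses the scope of the results. Elementary calculations are collected in the Appendix.

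\section{Adversarial Loss for Lists}
\label{sec:loss}

Let $X_1,\ldots,X_n$ be i.i.d.\ from a law $P$ on $\R^d$, with empirical measure $P_n$. The generators are $G_\theta(Z)=\theta+Z$, where $\theta\in\R^d$ and $Z\sim N(0,I_d)$. A known scale $\sigma$ only multiplies all errors by $\sigma$. We write $Q_\theta$ for the law of $G_\theta(Z)$ and $q_\theta$ for its density. Balls are Euclidean and closed, with arbitrary centres.

We have $P=wQ_\theta+(1-w)H$ for some law $H$ exactly when $\theta$ belongs to
\[
K_w(P)=\{\theta\in\R^d: P\ge wQ_\theta\}.
\]

\begin{definition}
The minimax bias of lists of length $L$ is
\[
b_d(w,L)=\inf_{T_1,\ldots,T_L}\ \sup_{\theta,H}\ \min_{j\le L}\big|T_j\big(wQ_\theta+(1-w)H\big)-\theta\big|,
\]
where the $T_j$ are arbitrary functionals with values in $\R^d$. Equivalently, it is the infimum of the radii $r$ such that every set $K_w(P)$ can be covered by $L$ balls of radius $r$.
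\end{definition}

If $w\le1/(L+1)$, mixtures of $L+1$ distant generators show that $b_d(w,L)=\infty$. For a finite set $F\subset\R^d$ put
\begin{equation}
\label{eq:S}
S(F)=\int\max_{\theta\in F}q_\theta(y)\,dy=\sum_{\theta\in F}Q_\theta(A_\theta)
=\E\max_{\theta\in F}e^{\ip{\theta}{Z}-|\theta|^2/2},
\end{equation}
where $A_\theta$ is the open Voronoi cell of $\theta$ in $F$. If $F\subset K_w(P)$, then $wS(F)\le\sum_\theta P(A_\theta)\le1$. Conversely, if $wS(F)\le1$, the measure with density $w\max_Fq_\theta$ can be completed to a law $P$ with $F\subset K_w(P)$.

\subsection{Hellinger loss and mode collapse}

Minimizing the Hellinger distance amounts to maximizing the affinity $\mathcal A(\theta)=\int\sqrt{pq_\theta}$, where $p$ is the density of the absolutely continuous part of $P$. This function is continuous, vanishes at infinity, and is at least $\sqrt w$ on $K_w(P)$. Restarting the optimization away from earlier solutions already produces a valid list.

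\begin{proposition}
\label{prop:hell}
Let $0<\delta<1$, $L=\lfloor 1/((1-\delta)w)\rfloor$ and $\Delta=\sqrt{8\log(1/(\delta w))}$. For $j\le L$, let $t_j$ maximize $\mathcal A$ over the points at distance at least $\Delta$ from $t_1,\ldots,t_{j-1}$. Then every $\theta\in K_w(P)$ is within $\Delta$ of some $t_j$.
\end{proposition}

\begin{proof}
Otherwise $\theta$ is eligible in every round. Then the $N=L+1$ points $t_1,\ldots,t_L$ and $t_{L+1}=\theta$ have affinity at least $\sqrt w$ and mutual distances at least $\Delta$. Since $\int\sqrt{q_tq_{t'}}=e^{-|t-t'|^2/8}$, the Cauchy--Schwarz inequality gives
\[
N^2w\le\int\Big(\sum_j\sqrt{q_{t_j}}\Big)^2\le N+N^2\delta w .
\]
Hence $N\le1/((1-\delta)w)$, a contradiction.
\end{proof}

As $w\to0$, the radius $\Delta$ is asymptotically twice the value in \eqref{eq:free}. Better use of the level set $\{\mathcal A\ge\sqrt w\}$ cannot close this gap. For $P=Q_0$ that set is a ball of radius $2\sqrt{\log(1/w)}$. By comparing volumes, $L$ balls covering it need radius at least $2L^{-1/d}\sqrt{\log(1/w)}$.

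\subsection{Quotient objective function}

The squared affinity has the adversarial representation
\[
\mathcal A(\theta)^2=\inf_{0\le D<1}\ \E[1-D(X)]\ \E\big[\{1-D(G_\theta(Z))\}^{-1}\big].
\]
Like the approximated loss of \citet{SVA}, this is the product of an expectation over the data and an expectation over the generator. The second factor is the reciprocal of a harmonic mean. We replace it by the reciprocal of the arithmetic mean and define
\begin{equation}
\label{eq:loss}
\Gamma_n(\theta,\alpha)=\frac{n^{-1}\sum_{i=1}^n\{1-D_\alpha(X_i)\}+\tau}{\E[1-D_\alpha(G_\theta(Z))]},
\qquad \hat w(\theta)=\inf_\alpha\Gamma_n(\theta,\alpha).
\end{equation}
Here $1-D_\alpha$ ranges over the indicators of nonempty intersections of at most $k$ open half-spaces, including $\R^d$ itself. Thus the discriminator has one hidden layer of $k$ threshold units. We take $\tau=1/(kL^2)$. The population version of $\hat w(\theta)$ is the largest weight with which $Q_\theta$ occurs in $P$, a quantity studied by \citet{RCL} and \citet{BLS}.

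Heavier components can be located more accurately. The accuracy is described by two functions. For $a>0$, $\varrho>0$ and $0\le x\le1$, let
\begin{equation}
\label{eq:psi}
\psi(x,\varrho)=\frac{s+x\sinh(\varrho-s)}{\varrho},\quad\text{where }\sinh s=x\sinh\varrho,
\qquad
\bar r(a,\varrho)=\sqrt{\frac{a(1-e^{-2\varrho})}{\varrho}} .
\end{equation}
At $\varrho=0$ we use the limits $\psi(x,0)=2x-x^2$ and $\bar r(a,0)=\sqrt{2a}$. The function $\psi(\cdot,\varrho)$ increases strictly from $0$ to $1$, as shown in Appendix~\ref{app:psi}.

\begin{definition}
\label{def:R}
For $1/L\le w<1$, let $\varrho=(\log L)/d$ and let $x\in(0,1]$ solve
\[
\psi(x,\varrho)=\frac{\log(1/w)}{\log L}.
\]
We set $R_d(w,L)=x\,\bar r(\log L,\varrho)=x\sqrt{d(1-L^{-2/d})}$.
\end{definition}

Fix $\delta\in(0,1)$, and put $w_-=(1+\delta)/L$ and $w_+=1-1/L$. The estimator is any list
\begin{equation}
\label{eq:est}
(\hat\theta_1,\ldots,\hat\theta_L)\in\arg\min_{t_1,\ldots,t_L}\ \sup_{\theta:\ \hat w(\theta)\ge w_-}\ \frac{\min_j|\theta-t_j|}{R_d(\hat w(\theta)\wedge w_+,L)},
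\end{equation}
with $\sup\emptyset=0$. It does not use the level of contamination.

\section{Asymptotic Properties}
\label{sec:asym}

We now show that $R_d(w,L)$ is asymptotically the minimax bias. Fix $\kappa>0$ and $\delta\in(0,1)$. Limits are taken as $L\to\infty$, with $d$ and $w$ varying freely subject to two conditions.
\begin{itemize}
\item[$(H_d)$] The dimension satisfies $\log L\le\kappa d$.
\item[$(H_w)$] The weight satisfies $(1+\delta)/L\le w<1$.
\end{itemize}
The next lemma, proved in Appendix~\ref{app:psi}, lets us neglect small relative errors.

\begin{lemma}
\label{lem:stable}
On $(0,1]\times[0,2\kappa]$, the ratio $\psi(x,\varrho)/x$ is bounded away from $0$ and $\infty$. Let $(x,\varrho)$ and $(x',\varrho')$ be sequences in this set with $\varrho-\varrho'\to0$. If $\liminf x'/x>1$, then $\liminf\psi(x',\varrho')/\psi(x,\varrho)>1$. Consequently, under $(H_d)$, we have $R_d(w',L')\sim R_d(w,L)$ whenever both are defined, $\log L'\sim\log L$ and $\log w'\sim\log w$.
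\end{lemma}

\subsection{Information along a Gaussian channel}

Let $F\subset\R^d$ be finite, let $\pi$ be the uniform law on $F$, and draw $\theta\sim\pi$. With an independent standard Brownian motion $B$, define
\[
Y_t=t\theta+B_t,\qquad m_t=\E[\theta\mid Y_u,\ u\le t],\qquad \mmse(t)=\E|\theta-m_t|^2 .
\]
The function $\mmse$ is nonincreasing. The innovation $V_t=Y_t-\int_0^tm_u\,du$ is a Brownian motion in the filtration of $Y$ \citep[Chapter 7]{LS}.

By Bayes' formula, the posterior probability of $\vartheta\in F$ at time $t$ is $\pi(\vartheta)e^{\lambda_t(\vartheta)}$, where
\[
\lambda_t(\vartheta)=\ip{\vartheta}{Y_t}-\tfrac t2|\vartheta|^2-\log\sum_{\vartheta'\in F}\pi(\vartheta')e^{\ip{\vartheta'}{Y_t}-t|\vartheta'|^2/2}.
\]
In particular, $m_t$ is a function of $Y_t$. By It\^o's formula, the last logarithm has differential $\ip{m_t}{dY_t}-|m_t|^2dt/2$. Hence
\begin{equation}
\label{eq:AM}
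\lambda_t(\theta)=A_t+M_t,\qquad A_t=\frac12\int_0^t|\theta-m_u|^2du,\qquad M_t=\int_0^t\ip{\theta-m_u}{dB_u}.
\end{equation}
The martingale $M$ has quadratic variation $2A$. We write
\[
I(t)=\E A_t=\frac12\int_0^t\mmse(u)\,du,
\]
which is the mutual information between $\theta$ and $Y_t$.

The first lemma bounds $S(F)$, which is defined at a single noise level, in terms of the whole channel.

\begin{lemma}
\label{lem:girsanov}
If $h$ is continuous on $[0,T]$ and $\int_0^Th^2\,dt=1$, then
\[
\log S(F)\ge\int_0^T\{2h(t)-h(t)^2\}\,dI(t).
\]
In particular, $\log S(F)\ge I(1)$.
\end{lemma}

\begin{proof}
With all integrals taken over $[0,T]$, let
\[
U=\int h\,dV_t+\int h^2m_t\,dt,\qquad
\Lambda=\exp\Big\{-\int h\ip{m_t}{dV_t}-\frac12\int h^2|m_t|^2dt\Big\}.
\]
The process $m_t$ is bounded. By Girsanov's theorem, $V_t+\int_0^thm_u\,du$ is a Brownian motion under $\Lambda\,d\PP$, so $U$ is standard normal under that measure. By \eqref{eq:S} and $\int h^2=1$,
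\[
S(F)\ge\E\big[\Lambda e^{\ip{\theta}{U}-|\theta|^2/2}\big]
=\E\exp\Big\{\int h\ip{\theta-m_t}{dV_t}-\frac12\int h^2|\theta-m_t|^2dt\Big\}.
\]
Since $dV_t=(\theta-m_t)dt+dB_t$, the exponent has mean $\int(h-h^2/2)\mmse(t)\,dt$. Jensen's inequality gives the claim. For the last statement take $h=1$ and $T=1$.
\end{proof}

The second lemma says that information must grow as long as the posterior cannot be concentrated in a small ball.

\begin{lemma}
\label{lem:compare}
Let $J:[0,T]\to[0,a]$ be increasing and continuously differentiable, with $J(0)=0$, and let $g>0$. Suppose that, for each $t\le T$, every ball of radius $\sqrt{2J'(t)}$ has $\pi$-probability at most $e^{-J(t)-2g}$. Then
\[
I(t)\ge\big(1-e^{-g}-e^{-g^2/(4a)}\big)J(t),\qquad 0\le t\le T.
\]
\end{lemma}

\begin{proof}
Consider the events
\[
E_t=\{|\theta-m_t|^2\le2J'(t),\ \lambda_t(\theta)\le J(t)+g\}.
\]
Given the observations up to time $t$, the centre $m_t$ is fixed and $\theta$ has law $\pi e^{\lambda_t}$. Therefore
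\[
\PP(E_t)\le e^{J(t)+g}\,e^{-J(t)-2g}=e^{-g}.
\]
Let $\Omega_0$ be the event that $M_t\le g$ at all times $t\le T$ with $A_t\le a$. The maximal inequality for the martingale $\exp(cM_t-c^2A_t)$, with $c=g/(2a)$, gives $\PP(\Omega_0^c)\le e^{-g^2/(4a)}$.

Work on $\Omega_0$, at a time $t$ with $A_t<J(t)$. By \eqref{eq:AM}, $\lambda_t(\theta)\le J(t)+g$. Hence either $E_t$ occurs or $A_t'>J'(t)$. The absolutely continuous function $(J-A)_+$ thus has derivative at most $J'(t)1_{E_t}$ almost everywhere. It follows that, on the whole sample space,
\[
J(t)-A_t\le\int_0^tJ'(u)1_{E_u}\,du+J(t)1_{\Omega_0^c}.
\]
Taking expectations completes the proof.
\end{proof}

The dimension enters through a theorem of \citet{Rogers}. For $d\ge9$ and $y\ge1$, a ball of radius $yr$ in $\R^d$ can be covered by at most $c_0d^{5/2}y^d$ balls of radius $r$, where $c_0$ is an absolute constant.

\begin{proposition}
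\label{prop:spread}
Let $a$ exceed a suitable absolute constant, and put $\zeta_a=e^{-a^{2/3}}+e^{-a^{1/3}/4}$. Assume either that $\varrho=0$, or that $\varrho=a/d$ and $9\le d\le a^2$. Let $x>0$, and suppose that every ball of radius $r=x\,\bar r(a,\varrho)$ contains at most a fraction $\exp(-a-3a^{2/3})$ of $F$. Then
\begin{itemize}
\item[(i)] $I(x^{-2})\ge(1-\zeta_a)\,a$;
\item[(ii)] $\log S(F)\ge(1-\zeta_a)\,a\,\psi(x,\varrho)$, provided that $x\le1$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $T=x^{-2}$, $g=a^{2/3}$ and
\begin{equation}
\label{eq:J}
J(t)=\frac a{2\varrho}\log\{1+tx^2(e^{2\varrho}-1)\},
\end{equation}
with $J(t)=ax^2t$ if $\varrho=0$. Then $J(T)=a$ and $\sqrt{2J'(t)}=r\,e^{\varrho(1-J(t)/a)}$.

If $\varrho=0$, this radius equals $r$ and the hypothesis of Lemma~\ref{lem:compare} holds. If $\varrho=a/d$, Rogers' theorem shows that a ball of this radius has probability at most
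\[
c_0a^5e^{a-J(t)}e^{-a-3g}\le e^{-J(t)-2g}
\]
for large $a$. In both cases $I\ge(1-\zeta_a)J$ on $[0,T]$, which proves (i).

For $x\le1$, Appendix~\ref{app:h} exhibits a smooth nonincreasing function $h:[0,T]\to(0,1]$ such that
\begin{equation}
\label{eq:h}
\int_0^Th^2\,dt=1,\qquad\int_0^T(2h-h^2)\,dJ=a\,\psi(x,\varrho).
\end{equation}
The function $f=2h-h^2$ is positive and nonincreasing. Integration by parts gives
\[
\int_0^Tf\,dI=f(T)I(T)-\int_0^Tf'I\,dt\ge(1-\zeta_a)\int_0^Tf\,dJ,
\]
and (ii) follows from Lemma~\ref{lem:girsanov}.
\end{proof}

\subsection{Covering the compatible generators}

The hypothesis of the next result involves only subsets of polynomial size. This is what allows a finite discriminator in Section~\ref{sec:sample}.

\begin{proposition}
\label{prop:cover}
For every $\eta\in(0,1)$ there are $C=C(\eta,\kappa)$ and $L_0=L_0(\eta,\kappa,\delta)$ with the following property. Let $L\ge L_0$, and assume $(H_d)$ and $(H_w)$. Let $K\subset\R^d$ satisfy $S(F)\le1/w$ for all $F\subset K$ with at most $L^C$ points. Then $K$ can be covered by $L$ balls of radius $(1+2\eta)R_d(w,L)$.
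\end{proposition}

\begin{proof}
Write $R=R_d(w,L)$ and $\ell=\log(1/w)$, and take $x,\varrho$ from Definition~\ref{def:R}. We have $R\le\sqrt{2\log L}$. By Lemma~\ref{lem:stable}, $\ell\le c_\kappa R\sqrt{\log L}$ for a constant $c_\kappa\ge1$.

\emph{Step 1: reduction to a finite set.} Put $C_1=33c_\kappa^2/\eta^2$, $C=2C_1+1$ and $a=C_1\log L$. Suppose that $F\subset K$ consists of $\lceil e^{2a}\rceil\le L^C$ points with mutual distances greater than $\eta R$. A ball of radius $\eta R/2$ contains at most one of them. Apply Proposition~\ref{prop:spread}(ii) with parameters $0$ and $x_1=\eta R/(2\sqrt{2a})\le1$ in place of $\varrho$ and $x$. Since $\psi(x_1,0)\ge x_1$, for large $L$ we get
\[
\log S(F)\ge\frac{ax_1}2=\frac{\eta R\sqrt a}{4\sqrt2}>\ell,
\]
which is impossible. Hence $K$ has a maximal subset $F_0$ with mutual distances greater than $\eta R$, and $|F_0|\le L^C$. Every point of $K$ is within $\eta R$ of $F_0$.

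\emph{Step 2: large subsets have a crowded ball.} We claim that, for large $L$, every $F\subset F_0$ with $|F|>L/(1+\delta/2)$ has at least a fraction $(\log L)^2/L$ of its points in some ball of radius $(1+\eta)R$.

Suppose that the claim fails along a sequence with $L\to\infty$. Passing to a subsequence, assume that $x\to x_*\in[0,1]$. Now define $a$ by
\[
a+3a^{2/3}=\log L-2\log\log L,
\]
so that $a\sim\log L$. Put $\varrho'=a/d$ if $d\le a^2$, and $\varrho'=0$ otherwise. By $(H_d)$, $d\to\infty$ and $\varrho'-\varrho\to0$. Define $x'$ by $x'\bar r(a,\varrho')=(1+\eta)R$. Then $x'/x\to1+\eta$. The set $F$ satisfies the hypothesis of Proposition~\ref{prop:spread} with parameters $(a,\varrho',x')$, and also with any smaller positive value of $x'$.

First let $x_*<1$. Then $x''=x'\wedge1$ satisfies $\liminf x''/x>1$. Proposition~\ref{prop:spread}(ii) and Lemma~\ref{lem:stable} give, eventually,
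\[
\log S(F)\ge(1-\zeta_a)\,a\,\psi(x'',\varrho')>\psi(x,\varrho)\log L=\ell,
\]
a contradiction.

Next let $x_*=1$. Then $R^2$ is of order $\log L$, and $T=(x')^{-2}\to(1+\eta)^{-2}<1$. Proposition~\ref{prop:spread}(i) gives $I(T)\ge(1-o(1))\log L$, whereas Lemma~\ref{lem:girsanov} gives $I(1)\le\ell\le\log L$. By monotonicity of $\mmse$,
\[
\mmse(1)\le\frac{2\{I(1)-I(T)\}}{1-T}=o(R^2).
\]
The point of $F$ nearest to $m_1$ therefore equals $\theta$ with probability at least $1-4\mmse(1)/(\eta R)^2\to1$. On the other hand, $Y_1\sim Q_\theta$ given $\theta$, so any function of $Y_1$ equals $\theta$ with probability at most
\[
\frac{S(F)}{|F|}\le\frac{1+\delta/2}{wL}\le\frac{1+\delta/2}{1+\delta}<1 .
\]
This contradiction proves the claim.

\emph{Step 3: greedy covering.} While more than $L/(1+\delta/2)$ points of $F_0$ are uncovered, apply Step 2 to them and add the resulting ball. Each ball multiplies the number of uncovered points by at most $1-(\log L)^2/L$. The process thus stops after at most $1+CL/\log L$ balls. Give each remaining point its own ball. For large $L$ the total is at most $L$. Increasing all radii by $\eta R$ covers $K$.
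\end{proof}

\subsection{Least favourable contamination}

Random subsets of a ball show that Proposition~\ref{prop:spread}(ii) is sharp.

\begin{proposition}
\label{prop:lower}
For every $\eta\in(0,1)$ there is an integer $j=j(\eta,\kappa)$ with the following property. Let $N\ge2$, $\varrho=(\log N)/d\le2\kappa$, $x\in(0,1]$ and $r=x\,\bar r(\log N,\varrho)$. There is a set $F\subset\R^d$ of $N$ points such that
\[
\log S(F)\le\psi(x,\varrho)\log N,
\]
and every ball of radius $(1-\eta)r$ contains fewer than $j$ of them. The sets for different $x$ can be chosen as dilations of one another.
\end{proposition}

\begin{proof}
Draw $N$ points independently and uniformly from the ball $\mathcal B$ of radius $re^\varrho=rN^{1/d}$ centred at the origin. This ball has an $(\eta r/2)$-net of at most $(1+4e^{2\kappa}/\eta)^d$ points. A fixed ball of radius $(1-\eta/2)r$ contains a given random point with probability at most $(1-\eta/2)^d/N$. The probability that some ball of this radius centred in the net contains $j$ of the points is therefore at most
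\[
\big\{(1+4e^{2\kappa}/\eta)(1-\eta/2)^j\big\}^d,
\]
which is less than one for a suitable $j(\eta,\kappa)$. Fix an outcome $F$ of distinct points for which this does not happen. Projecting a centre onto $\mathcal B$ does not increase its distance to any point of $F$. Hence no ball of radius $(1-\eta)r$ contains $j$ points. This property is preserved when $F$ and $r$ are dilated together.

Take $s$ from \eqref{eq:psi}, let $\beta=(e^{2\varrho}-1)/(e^{2s}-1)\ge1$, and let $\bar q$ be the density of $N(0,e^{2s}I_d)$. By H\"older's inequality,
\[
S(F)=\int\bar q\,\max_{\theta\in F}\frac{q_\theta}{\bar q}\le\Big(\sum_{\theta\in F}\int q_\theta^\beta\,\bar q^{\,1-\beta}\Big)^{1/\beta}.
\]
Appendix~\ref{app:holder} shows that the right side is at most $N^{\psi(x,\varrho)}$ for any $N$ points of $\mathcal B$.
\end{proof}

\subsection{Minimax bias}

We can now state the main result.

\begin{theorem}[Minimax bias]
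\label{th:main}
As $L\to\infty$,
\[
\frac{b_d(w,L)}{R_d(w,L)}\longrightarrow1,
\]
uniformly over all $d$ and $w$ satisfying $(H_d)$ and $(H_w)$.

Moreover, let $\eta\in(0,1)$ and let $L$ be large. For every sample size and every possibly randomized estimator $(t_1,\ldots,t_L)$, there are $\theta$ and $H$ such that, under $P=wQ_\theta+(1-w)H$,
\[
\PP\Big(\min_i|t_i-\theta|\le(1-\eta)^2R_d(w,L)\Big)\le\frac{j(\eta,\kappa)}{\log L}.
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:cover} applied to $K=K_w(P)$.

For the lower bound, take $x,\varrho$ from Definition~\ref{def:R}. Put $N=\lceil L\log L\rceil$ and $\varrho'=(\log N)/d$, and define $x'$ by $x'\bar r(\log N,\varrho')=(1-\eta)R_d(w,L)$. Along any admissible sequence, $\varrho'-\varrho\to0$ and $x'/x\to1-\eta$. Lemma~\ref{lem:stable} then gives $\psi(x',\varrho')\log N\le\log(1/w)$ for large $L$.

The set $F$ of Proposition~\ref{prop:lower}, with parameters $(N,x')$, is therefore contained in $K_w(P)$ for a single law $P$. Any list has at most $jL$ points of $F$ within distance $(1-\eta)^2R_d(w,L)$. Since $jL<N$ for large $L$, this bounds $b_d(w,L)$ from below. The data have the same law for every $\theta\in F$, so the average over $F$ of the probability of success is at most $jL/N\le j/\log L$.
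\end{proof}

\begin{remark}
If $\varrho\to0$, Lemma~\ref{lem:stable} allows us to solve $2x-x^2=\log(1/w)/\log L$ instead, which gives \eqref{eq:free}. If $\log(wL)=o(\log L)$, then $x\to1$, which gives \eqref{eq:short}. For example, in high dimension, passing from $2/w$ to $w^{-2}$ generators multiplies the bias by $\sqrt2-1$ as $w\to0$. The theorem also covers light contamination: as $\varepsilon\to0$, the right side of \eqref{eq:free} is asymptotic to $\varepsilon/\sqrt{2\log L}$.
\end{remark}

Uniformity as $w\to1$ has a geometric consequence. Let $\omega(K)=\E\sup_{\theta\in K}\ip{\theta}{Z}$ be the Gaussian width of $K$.

\begin{corollary}[Sharp Sudakov inequality]
\label{cor:sudakov}
Let $\eta\in(0,1)$, let $L\ge L_0(\eta,\kappa)$, and assume $(H_d)$. Every nonempty bounded $K\subset\R^d$ can be covered by $L$ balls of radius
\[
\frac{(1+\eta)\,\omega(K)}{\sqrt{d(L^{2/d}-1)}}\ \le\ \frac{(1+\eta)\,\omega(K)}{\sqrt{2\log L}} .
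\]
In the first expression, $1+\eta$ cannot be replaced by $1-\eta$.
\end{corollary}

\begin{proof}
We may assume that $\omega(K)>0$. Fix $L$ and $d$, and let $c\downarrow0$. By \eqref{eq:S}, every finite $F\subset cK$ has $S(F)\le1/w$, where
\[
\log(1/w)=\log\E e^{c\sup_K\ip{\theta}{Z}}=c\,\omega(K)+O(c^2).
\]
Since $\partial_x\psi(0,\varrho)=2\sinh\varrho/\varrho$, we have $R_d(w,L)\sim\log(1/w)/\sqrt{d(L^{2/d}-1)}$ as $w\to1$. Apply Proposition~\ref{prop:cover} to $cK$, with $\eta/4$ and $\delta=1/2$, and rescale.

For sharpness, take $F$ from Proposition~\ref{prop:lower}, with $\eta/2$ and $N=\lceil L\log L\rceil$. It cannot be covered by $L$ balls of radius $(1-\eta/2)r$. By the dilation property,
\[
\omega(F)=\lim_{c\downarrow0}\frac{\log S(cF)}c\le r\sqrt{d(N^{2/d}-1)}=(1+o(1))\,r\sqrt{d(L^{2/d}-1)}.\qedhere
\]
\end{proof}

The classical comparison proof of the inequality of \citet{Sudakov} goes through a separated subset and gives the radius $(1+o(1))\,\omega(K)/\sqrt{\log L}$. Dimension-dependent minorations for packing numbers were obtained by \citet{Liu} from mixed volumes.

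\section{Finite-Sample Robustness}
\label{sec:sample}

The set $K_w(P)$ cannot be read from a sample, since $P_n$ dominates no normal law. The objective \eqref{eq:loss} retains exactly the comparisons that Proposition~\ref{prop:cover} needs.

\begin{theorem}
\label{th:gan}
For every $\eta\in(0,1)$ there are $C$ and $L_0$, depending only on $\eta,\kappa,\delta$, with the following property. Let $L\ge L_0$, assume $(H_d)$, and use $k=\lceil L^C\rceil$ hidden units. Let $P$ be any law, let $\xi>0$, and let $n\ge k^4(d+\xi)$. With probability at least $1-e^{-\xi}$, the estimator \eqref{eq:est} satisfies
\[
\min_{j\le L}|\hat\theta_j-\theta|\le(1+\eta)\,R_d(w,L)
\]
simultaneously for all $w\in[(1+\delta)/L,\,1-1/L]$ and all $\theta\in K_w(P)$.
\end{theorem}

\begin{proof}
Take $C\ge5$ at least as large as the constant $C(\eta/4,\kappa)$ of Proposition~\ref{prop:cover}.

\emph{Step 1: genuine components are retained.} Intersections of at most $k$ half-spaces have VC dimension $O(dk\log k)$ \citep{Blumer}. By the VC inequality and the bounded differences inequality \citep{DL}, with probability at least $1-e^{-\xi}$ all such sets $A$ satisfy
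\[
|P_n(A)-P(A)|\le c_1\sqrt{(dk\log k+\xi)/n},
\]
where $c_1$ is absolute. For large $L$ the right side is at most $\tau=1/(kL^2)$. On this event, $\theta\in K_w(P)$ implies $\hat w(\theta)\ge w$. Since $R_d(\cdot,L)$ is decreasing, it remains to show that the minimum in \eqref{eq:est} is at most $1+\eta$. We prove this for every sample.

\emph{Step 2: level sets of the loss.} Let $\hat K_w=\{\theta:\hat w(\theta)\ge w\}$, and let $F\subset\hat K_w$ have at most $k$ points. Its open Voronoi cells are disjoint and are admissible in \eqref{eq:loss}. Hence
\[
wS(F)\le\sum_{\theta\in F}\{P_n(A_\theta)+\tau\}\le1+L^{-2}.
\]
Thus $\hat K_w$ satisfies the condition on $K$ in Proposition~\ref{prop:cover}, with weight $w'=w/(1+L^{-2})$ and any list length up to $L$. For $w\le w_+$ we have $\log(1/w)\ge1/L$, so $\log w'\sim\log w$ uniformly.

\emph{Step 3: one list for all weights.} Define levels $w_0=w_-<w_1<\cdots\le w_+$ by
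\[
\log w_i=(1-1/\log L)^i\log w_- .
\]
There are $O(\log^2L)$ of them. Discard those with $i\ge1$ and $w_i<(\log L)^4/L$. Allocate $N_0=\lfloor L/(1+\delta/3)\rfloor$ centres to $w_0$, and $N_i=\lfloor L/\log^3L\rfloor$ centres to each other retained level.

For large $L$ the total allocation is at most $L$, and $w_i'N_i\ge1+\delta/4$ at every retained level. Proposition~\ref{prop:cover}, with $\eta/4$ and $\delta/4$, covers $\hat K_{w_i}$ by $N_i$ balls of radius $(1+\eta/2)R_d(w_i',N_i)$. Let the list consist of all their centres.

Now let $\hat w(\theta)\ge w_-$, put $w=\hat w(\theta)\wedge w_+$, and let $w_i$ be the largest retained level not exceeding $w$. Then $\theta\in\hat K_{w_i}$. We also have $\log w_i\sim\log w$ uniformly. Indeed, the logarithms of consecutive levels have ratio tending to one, and $w_0$ and all discarded levels have logarithm $-(1+o(1))\log L$. By Lemma~\ref{lem:stable}, $R_d(w_i',N_i)\sim R_d(w,L)$ uniformly. The criterion in \eqref{eq:est} is therefore at most $1+\eta$ at this list, for large $L$.

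Finally, $\hat K_{w_-}$ is bounded and the criterion is Lipschitz in the list. The centres can be restricted to a ball containing $\hat K_{w_-}$, so the minimum is attained.
\end{proof}

\begin{remark}
Randomness was used only through the bound $P_n(A)\ge wQ_\theta(A)-\tau$. The conclusion for a given $\theta$ therefore persists when $wn$ observations are drawn from $Q_\theta$ and the others are added by an adversary who has seen them. By Theorem~\ref{th:main}, no choice of loss, architecture or sample size can lower the leading constant.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have determined, to leading order and with the exact constant, the smallest bias that $L$ normal generators can guarantee under contamination. One formula covers light contamination, a majority of outliers, and every dimension from a multiple of $\log L$ upwards. Mode collapse under the Hellinger loss already yields a valid list of nearly minimal length. Replacing a harmonic mean by an arithmetic mean in its adversarial representation leads to an optimal list, which adapts to the weight of each component.

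The results are statistical and asymptotic in $L$. We did not optimize the power of $L$ in the sample size, and we make no claim that \eqref{eq:est} can be computed efficiently. The statistical query lower bounds of \citet{DKS} indicate that this accuracy is computationally hard to reach when $w$ is small. The covariance of the generator was assumed known. The corresponding curves for unknown covariance, and for fixed $d$ as $L\to\infty$, are not settled here.

\appendix
\section{Calculations}

Throughout, $\sinh s=x\sinh\varrho$ with $0\le s\le\varrho$. Expanding the hyperbolic sines gives
\begin{equation}
\label{eq:id}
x\sinh(\varrho-s)=\tfrac12(1-e^{-2s})-\tfrac12x^2(1-e^{-2\varrho}).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stable}}
\label{app:psi}

From \eqref{eq:id} and $\partial s/\partial x=\sinh\varrho/\cosh s$,
\[
\partial_x\psi(x,\varrho)=\frac{2\sinh\varrho}{\varrho}\big(e^{-s}-xe^{-\varrho}\big).
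\]
This expression extends continuously to $[0,1]\times[0,2\kappa]$ and is positive for $x<1$. Also $\psi(0,\varrho)=0$ and $\psi(1,\varrho)=1$. Hence $\psi$ is strictly increasing in $x$, and $\psi(x,\varrho)/x$ extends to a continuous positive function on this compact rectangle.

For the second assertion, monotonicity allows us to assume that $x'=cx$ with a fixed $c>1$. Along a subsequence on which $(x,\varrho)\to(x_*,\varrho_*)$, the ratio $\psi(x',\varrho')/\psi(x,\varrho)$ tends to $c$ if $x_*=0$, and to $\psi(cx_*,\varrho_*)/\psi(x_*,\varrho_*)$ otherwise. Both limits exceed one.

In the last assertion, $\varrho'-\varrho\to0$ and $\psi(x',\varrho')/\psi(x,\varrho)\to1$. The second assertion, applied in both directions along subsequences, forces $x'/x\to1$. The factors $\bar r$ also have ratio tending to one. \qed

\subsection{The function in \eqref{eq:h}}
\label{app:h}

If $\varrho=0$, take $h=x$. Otherwise put $y=1+tx^2(e^{2\varrho}-1)$, which runs from $1$ to $e^{2\varrho}$, and define
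\[
h=\frac1{1+cy},\qquad c=\frac{e^{-2s}-e^{-2\varrho}}{1-e^{-2s}}\ge0 .
\]
Then $h$ is nonincreasing with values in $(0,1]$. Its values at $t=0$ and $t=T$ are
\[
h(0)=\frac{1-e^{-2s}}{1-e^{-2\varrho}}=xe^{\varrho-s},\qquad
h(T)=\frac{e^{2s}-1}{e^{2\varrho}-1}=xe^{s-\varrho}.
\]
Since $1/h$ is affine in $t$, we get $\int_0^Th^2\,dt=T\,h(0)h(T)=1$.

By \eqref{eq:J}, $dJ=(a/2\varrho)\,dy/y$. The derivative of $\log(yh)-h$ with respect to $y$ is $(2h-h^2)/y$. Therefore
\[
\int_0^T(2h-h^2)\,dJ=\frac a{2\varrho}\Big\{2\varrho+\log\frac{h(T)}{h(0)}+h(0)-h(T)\Big\}
=\frac a\varrho\{s+x\sinh(\varrho-s)\}.
\]

\subsection{The integral in Proposition~\ref{prop:lower}}
\label{app:holder}

The choice of $\beta$ gives $\beta-(\beta-1)e^{-2s}=e^{2(\varrho-s)}$. Completing the square,
\[
\log\int q_\theta^\beta\,\bar q^{\,1-\beta}=d(\beta-1)s-d(\varrho-s)+\tfrac12\beta(\beta-1)e^{-2\varrho}|\theta|^2 .
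\]
For $\theta\in\mathcal B$ we have $e^{-2\varrho}|\theta|^2\le r^2=dx^2(1-e^{-2\varrho})$. Summing over $N=e^{d\varrho}$ points yields
\[
\frac1\beta\log\sum_{\theta\in F}\int q_\theta^\beta\,\bar q^{\,1-\beta}\le d\Big\{s+\tfrac12(\beta-1)x^2(1-e^{-2\varrho})\Big\}.
\]
Finally, $\beta x^2(1-e^{-2\varrho})=1-e^{-2s}$. By \eqref{eq:id}, the right side equals
\[
d\{s+x\sinh(\varrho-s)\}=\psi(x,\varrho)\log N .
\]

\begin{thebibliography}{99}

\bibitem[Arimoto(1973)]{Arimoto}
S.~Arimoto. On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Transactions on Information Theory}, 19:357--359, 1973.

\bibitem[Balcan et~al.(2008)]{BBV}
M.-F.~Balcan, A.~Blum, and S.~Vempala. A discriminative framework for clustering via similarity functions. In \emph{STOC}, 2008.

\bibitem[Beran(1977)]{Beran}
R.~Beran. Minimum Hellinger distance estimates for parametric models. \emph{Annals of Statistics}, 5:445--463, 1977.

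\bibitem[Biau et~al.(2020)]{Biau}
G.~Biau, B.~Cadre, M.~Sangnier, and U.~Tanielian. Some theoretical properties of GANs. \emph{Annals of Statistics}, 48:1539--1566, 2020.

\bibitem[Blanchard et~al.(2010)]{BLS}
G.~Blanchard, G.~Lee, and C.~Scott. Semi-supervised novelty detection. \emph{Journal of Machine Learning Research}, 11:2973--3009, 2010.

\bibitem[Blumer et~al.(1989)]{Blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36:929--965, 1989.

\bibitem[Charikar et~al.(2017)]{CSV}
M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. In \emph{STOC}, 2017.

\bibitem[Chen et~al.(2018)]{CGR}
M.~Chen, C.~Gao, and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics}, 46:1932--1960, 2018.

\bibitem[Chen et~al.(2025)]{CCKL}
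Z.~Chen, S.~Compton, D.~M.~Kane, and J.~Li. High-accuracy list-decodable mean estimation. arXiv preprint, 2025.

\bibitem[Devroye and Lugosi(2001)]{DL}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Diakonikolas et~al.(2018a)]{DKKLMS}
I.~Diakonikolas, G.~Kamath, D.~M.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robustly learning a Gaussian: getting optimal error, efficiently. In \emph{SODA}, 2018.

\bibitem[Diakonikolas et~al.(2018b)]{DKS}
I.~Diakonikolas, D.~M.~Kane, and A.~Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In \emph{STOC}, 2018.

\bibitem[Duncan(1970)]{Duncan}
T.~E.~Duncan. On the calculation of mutual information. \emph{SIAM Journal on Applied Mathematics}, 19:215--220, 1970.

\bibitem[El~Alaoui and Montanari(2022)]{EM}
A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 68, 2022.

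\bibitem[Eldan(2013)]{Eldan}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23:532--569, 2013.

\bibitem[Gao et~al.(2019)]{Gao}
C.~Gao, J.~Liu, Y.~Yao, and W.~Zhu. Robust estimation and generative adversarial nets. In \emph{ICLR}, 2019. arXiv:1810.02030.

\bibitem[Goodfellow et~al.(2014)]{Goodfellow}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio. Generative adversarial nets. In \emph{NeurIPS}, 2014.

\bibitem[Lehec(2013)]{Lehec}
J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49:885--899, 2013.

\bibitem[Liptser and Shiryaev(2001)]{LS}
R.~S.~Liptser and A.~N.~Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.

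\bibitem[Liu(2022)]{Liu}
J.~Liu. Minoration via mixed volumes and Cover's problem for general channels. \emph{Probability Theory and Related Fields}, 183, 2022.

\bibitem[Mourtada(2023)]{Mourtada}
J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.

\bibitem[Nowozin et~al.(2016)]{Nowozin}
S.~Nowozin, B.~Cseke, and R.~Tomioka. $f$-GAN: training generative neural samplers using variational divergence minimization. In \emph{NeurIPS}, 2016.

\bibitem[Peng and Neykov(2026)]{PengNeykov}
T.~Peng and M.~Neykov. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283, 2026.

\bibitem[Rogers(1963)]{Rogers}
C.~A.~Rogers. Covering a sphere with spheres. \emph{Mathematika}, 10:157--164, 1963.

\bibitem[Rudas et~al.(1994)]{RCL}
T.~Rudas, C.~C.~Clogg, and B.~G.~Lindsay. A new index of fit based on mixture methods for the analysis of contingency tables. \emph{Journal of the Royal Statistical Society B}, 56:623--639, 1994.

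\bibitem[Saraceno et~al.(2025)]{SVA}
G.~Saraceno, A.~N.~Vidyashankar, and C.~Agostinelli. Hellinger loss function for Generative Adversarial Networks. arXiv:2512.12267, 2025.

\bibitem[Shtarkov(1987)]{Shtarkov}
Yu.~M.~Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23, 1987.

\bibitem[Sudakov(1969)]{Sudakov}
V.~N.~Sudakov. Gaussian measures, Cauchy measures and $\varepsilon$-entropy. \emph{Soviet Mathematics Doklady}, 10:310--313, 1969.

\end{thebibliography}

\end{document}
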